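# TomoPIV meets Strong Subadditivity: The Exact Rank Gain of Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Petra and Schnörr proposed to improve the three-camera TomoPIV matrix on a $d\times d\times d$ grid by perturbing its nonzero entries, and conjectured that this multiplies the rank of submatrices by a bounded factor. We determine the best possible factor. No choice of real or complex weights raises the rank of any submatrix by a factor larger than $27/19$, and for $d\ge3$ arbitrarily small perturbations attain this value. We classify the extremal submatrices among those whose columns can be made independent. The known rank method for design matrices gives only $5/3$. Our proof rests on a dimension inequality derived from the strong subadditivity of quantum entropy. For $k\sim cd^2$ random columns, with $c>0$ fixed, the gain tends to one. Moreover, for every choice of nonzero weights fixed in advance, such columns lose linear independence at the same threshold $c\approx2.754$.

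**AMS Subject Classifications:** 15A03, 05B20, 68U10

**Keywords:** TomoPIV, perturbation, minimum rank, matrix scaling, strong subadditivity, signature

## 1 Introduction

### 1.1 TomoPIV

Tomographic Particle Image Velocimetry reconstructs particles in a fluid from a few camera images. The columns of its measurement matrix $A$ correspond to voxels and the rows to rays. The geometry fixes the positions of the nonzero entries, so only their values are open to design.

Petra and Schnörr [15] found that slightly perturbing these values improves reconstruction in simulations. They attribute this to the removal of linear dependencies, and they quantify the effect in two ways.

- They conjecture that the rank of every submatrix grows by a factor $O(1)$ [15, Sec. 6.1].
- They report that about $0.9d^2$ random columns are typically independent before perturbation, and about $2.7d^2$ afterwards [15, Sec. 3.2, Fig. 7].

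We determine how large both effects can be, for arbitrary changes of the weights.

### 1.2 Rank of Sparse Matrices

The largest rank on a given sparsity pattern is its matching number, and generic weights attain it. This fact underlies the use of perturbation in [12, 16]. To limit the gain, one needs a lower bound on the rank for the given, nongeneric weights.

With at most three nonzero entries per column, a factor $3$ is immediate, because the columns of a basis must meet every nonzero row. Triangular submatrices [1] and the absence of short cycles [17] provide other lower bounds.

The strongest general method we know for the present pattern is that of design matrices [3, 9, 8]. One takes a square submatrix $B$ of order $n$ with a perfect matching and scales it so that $(|b_{rv}|^2)$ is nearly doubly stochastic. Two rays share at most one voxel, so in the limit $\operatorname{tr}BB^*=n$ and $\operatorname{tr}(BB^*)^2\le 5n/3$. Hence $\operatorname{rank}B\ge3n/5$, and the gain is at most $5/3$.

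These hypotheses allow nothing better. The boundary matrix between the ten triangles and ten edges of $K_5$ satisfies them, and it has rank $6$ and matching number $10$. We keep the scaling idea of [3] and replace the trace estimate by an inequality that uses the product structure of the grid.

For random simplicial complexes, Linial and Peled [14] found the threshold for linear independence of the columns of the real boundary matrix. For random patterns with prescribed degrees, the asymptotic rank does not depend on the distribution of the nonzero entries [6]. Our rank estimate for random submatrices also allows weights chosen after the submatrix has been drawn.

### 1.3 Stylized Problem

Let $D\ge2$ and let $V=[d]^D$ be the set of voxels. A *ray* in direction $i$ is a subset of $V$ obtained by fixing all coordinates except the $i$-th. The matrix $A$ has entries $a_{rv}=1$ if $v\in r$, and $a_{rv}=0$ otherwise. The setting of [15] is $D=3$.

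Let $R$ be a set of rays and $S$ a set of voxels. A *weighting* of the submatrix $A_{RS}$ is a matrix $B\in\mathbb C^{R\times S}$ with
$$b_{rv}\ne0\iff v\in r .$$
A *cube of side $s$* is a set $Y_1\times\dots\times Y_D\subseteq V$ with all $|Y_i|=s$. The sets $Y_i$ need not be intervals.

### 1.4 Contribution and Organization

Section 2 collects the tools. Section 3 contains the main result, Theorem 3.5: any two weightings $B,\tilde B$ of the same submatrix satisfy
$$\operatorname{rank}\tilde B\le\frac{\operatorname{rank}B}{1-(1-1/D)^D}. \tag{1}$$
The constant is attained when $d\ge D$. It equals $27/19$ for three cameras and increases to $e/(e-1)$ as $D\to\infty$. Theorem 3.6 shows that, among submatrices whose columns can be made independent, equality arises only from unions of cubes of side $D$ that share no ray.

Section 4 treats $k\sim cd^2$ random columns for $D=3$. Their rank is asymptotically the same for all weightings. For weights fixed in advance, so is the threshold for independence (Theorem 4.6). The gap between $0.9d^2$ and $2.7d^2$ therefore does not persist as $d$ grows.

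All results concern rank and linear independence over $\mathbb R$ or $\mathbb C$. We make no claim about the threshold for recovery by linear programming.

### 1.5 Notation

We write $[d]=\{1,\dots,d\}$. For a set $X$ of columns, $\mathcal N(X)$ is the set of rows having a nonzero entry in $X$. For voxels this means all rays that meet $X$, and we put $\mathcal N_R(X)=\mathcal N(X)\cap R$. The submatrix with all rows and the columns $S$ is $A_S$.

The *graph* of a matrix $B$ joins row $r$ to column $v$ if $b_{rv}\neq0$. Its matching number is $\nu(B)$.

For a positive semidefinite matrix $M$, we denote its pseudoinverse by $M^+$ and put $H(M)=-\operatorname{tr}(M\log M)$. The logarithm is taken on the range of $M$.

## 2 Preliminaries

We first recall the classical description of the generic rank.

**Proposition 2.1.** *Every matrix satisfies $\operatorname{rank}B\le\nu(B)$. Equality holds for almost all real weightings of $A_{RS}$, and hence for some arbitrarily close to $A_{RS}$.*

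*Proof.* As a polynomial in the weights, a minor is nonzero exactly when its rows and columns can be perfectly matched. □

Next we state strong subadditivity and its equality case. A *state* is a positive semidefinite matrix of trace one. Subscripts denote its marginals, obtained by partial traces.

**Theorem 2.2.** *Let $\sigma$ be a state on a finite-dimensional space $\mathcal H_X\otimes\mathcal H_Q\otimes\mathcal H_Y$.*

*(a) [13] We have $H(\sigma_{XQ})+H(\sigma_{QY})\ge H(\sigma)+H(\sigma_Q)$.*

*(b) [11] If equality holds, there is an orthogonal decomposition $\mathcal H_Q=\bigoplus_l\mathcal H'_l\otimes\mathcal H''_l$ such that $\sigma=\bigoplus_l\sigma'_l\otimes\sigma''_l$. Here $\sigma'_l$ and $\sigma''_l$ are positive semidefinite on $\mathcal H_X\otimes\mathcal H'_l$ and $\mathcal H''_l\otimes\mathcal H_Y$, respectively.*

Let $(P_v)_{v\in V}$ be positive semidefinite $\kappa\times\kappa$ matrices with $\sum_vP_v=I$, where $\kappa\ge1$. For $J\subseteq[D]$ and $z\in[d]^J$, define
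$$M_J(z)=\sum_{v:\,v_J=z}P_v,\qquad h(J)=\sum_zH(M_J(z)),\qquad E_i(a)=M_{\{i\}}(a).$$
The following inequality is the conditional quantum form of Han's inequality [10]. See [4] for related inequalities of Loomis–Whitney type.

**Lemma 2.3.** *We have*
$$\sum_{i=1}^Dh([D]\setminus\{i\})\ge(D-1)\,h([D]). \tag{2}$$
*If equality holds, then $E_i(a)$ and $E_j(b)$ commute whenever $i\ne j$, and $P_v=\prod_iE_i(v_i)$ for all $v\in V$.*

*Proof.* Consider the state $\kappa^{-1}\sum_ve_ve_v^*\otimes P_v$ on $(\mathbb C^d)^{\otimes D}\otimes\mathbb C^\kappa$. Its marginal on the factors in $J$ together with $\mathbb C^\kappa$ has entropy $\log\kappa+h(J)/\kappa$. By Theorem 2.2(a), $h$ is submodular. Therefore
$$h([D])-h([D]\setminus\{i\})\le h([i])-h([i-1]). \tag{3}$$
Summing over $i$ gives (2), since $h(\emptyset)=H(I)=0$.

Equality in (2) forces equality in (3), for every ordering of the coordinates. Placing $i$ first yields
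$$h(\{i\})+h([D]\setminus\{i\})=h([D])+h(\emptyset).$$
Apply Theorem 2.2(b) with $\mathcal H_Q=\mathbb C^\kappa$ and take diagonal blocks. Writing $v=(a,z)$ with $a=v_i$, we obtain $P_v=\bigoplus_lF_l(a)\otimes G_l(z)$ with positive semidefinite factors.

Since $\sum_vP_v=I$, both $\sum_aF_l(a)$ and $\sum_zG_l(z)$ are positive multiples of the identity. After rescaling the factors we may assume that they equal it. Then
$$P_v=E_i(a)\,M_{[D]\setminus\{i\}}(z).$$
Summing over coordinates gives $M_{J\cup\{i\}}(a,z_J)=E_i(a)M_J(z_J)$ whenever $i\notin J$. For $J=\{j\}$ this shows that $E_i(a)E_j(b)$ is Hermitian, so its factors commute. Induction on $|J|$ gives the product formula. □

## 3 Largest Gain in Rank

### 3.1 Dimension of the Null Space

Let $B$ be a weighting of $A_{RS}$. For $v\in S$ and a ray $r\ni v$, put
$$p_{rv}=\frac{|b_{rv}|^2}{\sum_{w\in r\cap S}|b_{rw}|^2}\quad\text{if }r\in R,\qquad p_{rv}=0\quad\text{if }r\notin R. \tag{4}$$

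Suppose that $\kappa=\dim\ker B>0$. Let the columns of $U\in\mathbb C^{S\times\kappa}$ be an orthonormal basis of $\ker B$, and denote the rows of $U$ by $u_v^*$. Set $u_v=0$ for $v\notin S$, and define
$$P_v=u_vu_v^*,\qquad\tau_v=\|u_v\|^2,\qquad T=\{v:\tau_v>0\},\qquad M_r=\sum_{v\in r}P_v .$$
Then $\sum_vP_v=I$ and $\sum_v\tau_v=\kappa$. In the notation of Lemma 2.3,
$$h([D])=-\sum_{v\in T}\tau_v\log\tau_v,\qquad\sum_ih([D]\setminus\{i\})=\sum_{\text{all rays }r}H(M_r). \tag{5}$$

**Lemma 3.1.** *Every ray $r$ satisfies*
$$\sum_{v\in r\cap T}\tau_v\log\frac{1-p_{rv}}{\tau_v}\ge H(M_r). \tag{6}$$
*If equality holds, $r\in R$ and $r\cap S\subseteq T$, then $u_v^*u_w\ne0$ for all $v,w\in r\cap S$.*

*Proof.* We may assume that $r$ meets $S$. Let $U_r$ consist of the rows of $U$ indexed by $r\cap S$. Then $\Pi=U_rM_r^+U_r^*$ is the orthogonal projector onto the range of $U_r$.

If $r\in R$, let $b$ be row $r$ of $B$ restricted to $r\cap S$. Since $bU_r=0$, we have $\Pi\preceq I-b^*b/\|b\|^2$. If $r\notin R$, we use $\Pi\preceq I$. In both cases
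$$u_v^*M_r^+u_v\le1-p_{rv}. \tag{7}$$

For $v\in r\cap T$, the unit vector $u_v/\sqrt{\tau_v}$ lies in the range of $M_r$. Jensen's inequality in an eigenbasis of $M_r$ gives
$$\tau_v\log\frac{u_v^*M_r^+u_v}{\tau_v}\ge-u_v^*(\log M_r)u_v. \tag{8}$$
Combining (7) and (8) and summing over $v$ proves (6).

Under the additional assumptions, (7) and (8) are equalities for all $v\in r\cap S$. By (7), the positive semidefinite matrix $I-b^*b/\|b\|^2-\Pi$ has zero diagonal, so it vanishes. All entries of $b$ are nonzero, and hence $u_v^*M_r^+u_w\neq0$ for $v\ne w$. Equality in (8) makes $u_w$ an eigenvector of $M_r$. Therefore $u_v^*u_w\ne0$. □

**Theorem 3.2.** *Every weighting $B$ of $A_{RS}$ satisfies*
$$\dim\ker B\le\sum_{v\in S}q_v,\qquad\text{where}\quad q_v=\prod_{r\ni v}(1-p_{rv}). \tag{9}$$

*Proof.* We may assume $\kappa>0$. Sum (6) over all rays. Each voxel lies on $D$ rays, so (5) and (2) give
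$$\sum_{v\in T}\tau_v\log q_v+D\,h([D])\ge\sum_rH(M_r)\ge(D-1)\,h([D]). \tag{10}$$
Rearranging and using $\log t\le t-1$, we obtain
$$0\le\sum_{v\in T}\tau_v\log\frac{q_v}{\tau_v}\le\sum_{v\in T}(q_v-\tau_v)\le\sum_{v\in S}q_v-\kappa. \tag{11}$$
□

### 3.2 Expansion and Scaling

Scaling the columns of $B$ changes the right-hand side of (9) but not the left. We exploit this freedom by a standard potential argument for matrix scaling.

**Lemma 3.3.** *Let $\rho\ge0$ and suppose that $|\mathcal N_R(X)|\ge\rho|X|$ for all $X\subseteq S$. For every $\eta>0$, the columns of $B$ can be multiplied by positive numbers so that the quantities (4) satisfy $\sum_{r\ni v}p_{rv}\ge\rho-\eta$ for all $v\in S$.*

*Proof.* Discard the zero rows. For $t\in\mathbb R^S$, let
$$\Phi(t)=\sum_{r\in R}\log\Big(1+\sum_{v\in r\cap S}|b_{rv}|^2e^{t_v}\Big)-\rho\sum_{v\in S}t_v .$$
Put $t_v^+=\max(t_v,0)$ and $X_s=\{v:t_v>s\}$. For a constant $C$ depending only on $B$,
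$$\Phi(t)+C\ge\sum_{r\in R}\max_{v\in r\cap S}t_v^+-\rho\sum_vt_v^+=\int_0^\infty\big(|\mathcal N_R(X_s)|-\rho|X_s|\big)\,ds\ge0 .$$
Thus $\Phi(t)+\eta\sqrt{1+\|t\|^2}$ attains its minimum. At a minimizer $t$ we have $\|\nabla\Phi(t)\|\le\eta$. After column $v$ is multiplied by $e^{t_v/2}$,
$$\sum_{r\ni v}p_{rv}\ge\rho+\partial_v\Phi(t)\ge\rho-\eta .\qquad\square$$

The next statement is a counterpart of [15, Prop. 4.8]. That proposition derives expansion from linear independence, whereas we derive rank from expansion, however weak.

**Theorem 3.4.** *Let $0\le\epsilon\le1$ and suppose that $|\mathcal N_R(X)|\ge(1-\epsilon)D|X|$ for all $X\subseteq S$. Then every weighting $B$ of $A_{RS}$ satisfies*
$$\dim\ker B\le\epsilon^D|S| .$$
*For $\epsilon=1-1/s$ with $s\in[d]$, equality is attained by $A_S$ when $S$ is a cube of side $s$.*

*Proof.* Scale $B$ by Lemma 3.3 with $\rho=(1-\epsilon)D$. The inequality of arithmetic and geometric means gives $q_v\le(\epsilon+\eta/D)^D$. Apply Theorem 3.2 and let $\eta\to0$.

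A ray contains at most $s$ voxels of a cube of side $s$, so $|\mathcal N(X)|\ge D|X|/s$ for all its subsets $X$. The null space of $A_S$ is the $D$-fold tensor power of the space of vectors in $\mathbb C^s$ with sum zero. Its dimension is $(s-1)^D$. □

### 3.3 The Best Constant

Put $\beta=(1-1/D)^D$.

**Theorem 3.5.** *Every weighting $B$ of every submatrix $A_{RS}$ satisfies*
$$(1-\beta)\,\nu(A_{RS})\le\operatorname{rank}B\le\nu(A_{RS}).$$
*In particular, (1) holds. If $d\ge D$, equality in (1) is attained by a nonzero submatrix $B$ of $A$ and by arbitrarily small real perturbations $\tilde B$ of its nonzero entries.*

*Proof.* Let $S'\subseteq S$ be the columns covered by a maximum matching. Then $|\mathcal N_R(X)|\ge|X|$ for all $X\subseteq S'$. Theorem 3.4 with $\epsilon=1-1/D$ gives
$$\operatorname{rank}B\ge\operatorname{rank}B_{RS'}\ge(1-\beta)|S'| .$$
The upper bound is Proposition 2.1.

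Now let $S$ be a cube of side $D$ and let $R=\mathcal N(S)$. The graph of $A_{RS}$ is $D$-regular, so it has a perfect matching. The rank is $D^D-(D-1)^D$ before perturbation, and it is $D^D$ after a generic perturbation. □

*Remark 3.1.* The extremal gain also occurs at full size. Let $d=Ds$ and split $[d]$ into sets $Y_0,\dots,Y_{s-1}$ of size $D$. Let $S$ be the union of the cubes $Y_{a_1}\times\dots\times Y_{a_D}$ with $\sum_ia_i\equiv0\pmod s$. Every ray meets exactly one of these cubes. For $D=3$, the matrix $A_S$ is square of order $3d^2$ and has rank $19d^2/9$. Almost every perturbation of its nonzero entries makes it invertible.

### 3.4 Which Submatrices are Extremal?

**Theorem 3.6.** *Let $S\neq\emptyset$ and $\nu(A_{RS})=|S|$. The following statements are equivalent.*

*(a) Some weighting of $A_{RS}$ has rank $(1-\beta)|S|$.*

*(b) The matrix $A_{RS}$ has rank $(1-\beta)|S|$.*

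*(c) We have $\mathcal N(S)\subseteq R$, and $S$ is a union of cubes of side $D$, no two of which meet a common ray.*

*Proof.* The computation for one cube gives (c) ⇒ (b), and (b) ⇒ (a) is trivial. We prove (a) ⇒ (c) by induction on $|S|$. Let $B$ be a weighting with $\dim\ker B=\beta|S|$, and discard its zero rows.

*Reduction.* Suppose that some nonempty proper subset $X\subset S$ has $|\mathcal N_R(X)|=|X|$. Put $R_1=\mathcal N_R(X)$ and $R_2=R\setminus R_1$. Then $B$ is block triangular, with diagonal blocks $B_{R_1X}$ and $B_{R_2,S\setminus X}$. A matching that covers $S$ matches $X$ onto $R_1$ and $S\setminus X$ into $R_2$.

The nullity of $B$ is at most the sum of the nullities of these two blocks. By Theorem 3.4, both blocks must therefore satisfy (a). By induction both satisfy (c). In particular $\mathcal N(X)\subseteq R_1$ and $\mathcal N(S\setminus X)\subseteq R_2$ are disjoint, and (c) follows for $S$.

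We may thus assume that $|\mathcal N_R(X)|>|X|$ for all nonempty proper subsets $X$. If also $|R|>|S|$, then Theorem 3.4 applies with some $\epsilon<1-1/D$, contradicting (a). Hence $B$ is square and fully indecomposable. By the theorem of Sinkhorn and Knopp [18], its rows and columns can be scaled so that $(|b_{rv}|^2)$ is doubly stochastic.

*Consequences of equality.* Now $\sum_{r\ni v}p_{rv}=1$ for every $v\in S$, so $q_v\le\beta$. By (9) and (a), every $q_v$ equals $\beta$. Thus $p_{rv}=1/D$ for each of the $D$ rays through each $v\in S$. It follows that $\mathcal N(S)\subseteq R$, and that every ray meeting $S$ contains exactly $D$ of its voxels.

All inequalities in (11) are equalities. Since every $q_v$ is positive, this gives $T=S$. It also gives equality throughout (10), and hence in (2) and in each instance of (6). By Lemma 2.3, $P_v=\prod_iE_i(v_i)$ for all $v\in V$, and matrices belonging to different coordinates commute. By Lemma 3.1, $u_v^*u_w\ne0$ whenever $v,w\in S$ share a ray.

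*Completing rectangles.* Let $v,v',v''\in S$ and $i\ne j$. Suppose that $v'$ arises from $v$ by changing coordinate $i$ from $a$ to $a'$, and that $v''$ arises by changing coordinate $j$ from $b$ to $b'$. Let $w\in V$ arise by making both changes. With $F=\prod_{l\ne i,j}E_l(v_l)$, we have
$$0\ne(u_{v'}^*u_v)(u_v^*u_{v''})\,u_{v'}u_{v''}^*=P_{v'}P_vP_{v''}=E_j(b)^2\,P_w\,E_i(a)^2F^2 .$$
Hence $P_w\ne0$, and so $w\in S$.

For $v\in S$, let $Y_i(v)$ be the set of $i$-th coordinates of the voxels of $S$ on the ray through $v$ in direction $i$. This set has $D$ elements. By the rectangle property, $Y_i(v)=Y_i(v'')$ whenever $v,v''\in S$ share a ray. Thus the sets $Y_i$ are constant on each connected component of the graph of $B$. Changing one coordinate at a time shows that the voxels of this component form exactly $Y_1\times\dots\times Y_D$. Different components share no ray, which proves (c). □

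## 4 Most Probable Gain in Rank

The extremal submatrices contain many short cycles, while a random submatrix with $O(d^2)$ columns contains few. We show that a substantial gain requires short cycles, whatever the weights are.

### 4.1 Matrices with Few Short Cycles

In this subsection $B$ is an arbitrary complex matrix. The following scaling comes from belief propagation for matchings, compare [5, 19]. Girth bounds for the related Bethe approximation of permanents are proved in [7].

**Lemma 4.1.** *Suppose that $|\mathcal N(X)|\ge|X|$ for every set $X$ of columns of $B$, and let $0<\delta<1$. The rows and columns can be scaled so that the nonzero entries satisfy $|b_{rv}|^2=\theta_{rv}(1-\theta_{rv})$, where $0<\theta_{rv}<1$ and*
$$\sum_v\theta_{rv}\le1\quad\text{for every row }r,\qquad\sum_r\theta_{rv}\ge1-\delta\quad\text{for every column }v.$$

*Proof.* All indices and sums refer to edges of the graph of $B$. Put $w_{rv}=|b_{rv}|^2$. For $\eta>0$, Brouwer's theorem on the box $0\le x_{rv}\le1/\eta$ gives a positive solution of
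$$y_{rv}=\frac{w_{rv}}{1+\sum_{u\ne v}w_{ru}x_{ru}},\qquad x_{rv}=\frac1{\eta+\sum_{s\ne r}y_{sv}} .$$
Let $Z_r=1+\sum_vw_{rv}x_{rv}$ and $Z_v=\eta+\sum_ry_{rv}$. The equations imply
$$\theta_{rv}:=\frac{x_{rv}y_{rv}}{1+x_{rv}y_{rv}}=\frac{w_{rv}x_{rv}}{Z_r}=\frac{y_{rv}}{Z_v},\qquad1-\theta_{rv}=\frac1{x_{rv}Z_v}.$$
Consequently,
$$\theta_{rv}(1-\theta_{rv})=\frac{w_{rv}}{Z_rZ_v},\qquad\sum_v\theta_{rv}=1-\frac1{Z_r},\qquad\sum_r\theta_{rv}=1-\frac\eta{Z_v}.$$
It remains to make all ratios $\eta/Z_v$ small.

Since $y_{rv}\le w_{rv}$, we can let $\eta\to0$ along a sequence on which every column quantity $Z_v$ converges. Let $X$ be the set of columns with $Z_v\to0$. Outside $X$, clearly $\eta/Z_v\to0$.

For $v\in X$ we have $x_{rv}\ge1/Z_v\to\infty$. Hence every $r\in\mathcal N(X)$ has $Z_r\to\infty$. For each neighbor $u\notin X$ of such a row, $y_{ru}\to0$ and therefore $\theta_{ru}\to0$. It follows that
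$$\sum_{v\in X}\Big(1-\frac\eta{Z_v}\Big)=\sum_{r\in\mathcal N(X)}\sum_{v\in X}\theta_{rv}\longrightarrow|\mathcal N(X)|\ge|X| .$$
Thus $\eta/Z_v\to0$ on $X$ as well. □

Call a column *$j$-treelike* if the ball of radius $2j$ around it induces a tree in the graph of $B$.

**Theorem 4.2.** *Let $j\ge1$, and let $n_j$ be the number of columns of a complex matrix $B$ that are not $j$-treelike. Then*
$$\operatorname{rank}B\ge\frac j{j+1}\,\big(\nu(B)-n_j\big).$$

*Proof.* Keep only the $\nu=\nu(B)$ columns of a maximum matching. This does not increase $n_j$. Scale the matrix by Lemma 4.1, and put $a_l=\sum_{i=0}^l(1-\delta)^i$.

Fix $z\in\ker B$ and a $j$-treelike column $o$, and root its ball at $o$. For a column $v$ of this tree, let $W_v$ be the sum of $|z_u|^2$ over $v$ and all columns $u$ below it. Let $\vartheta_v=\theta_{rv}$ if $r$ is the parent of $v$, and put $\vartheta_o=0$. We claim that every column $v$ at depth $2(j-l)$ satisfies
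$$W_v\ge a_l(1-\vartheta_v)|z_v|^2. \tag{12}$$

This is clear for $l=0$. For $l\ge1$, let $r$ be a child of $v$. All other neighbors $u$ of $r$ are children of $r$. The equation $(Bz)_r=0$, the Cauchy–Schwarz inequality and induction give
$$\theta_{rv}(1-\theta_{rv})|z_v|^2\le\Big(\sum_u\theta_{ru}\Big)\Big(\sum_u(1-\theta_{ru})|z_u|^2\Big)\le\frac{1-\theta_{rv}}{a_{l-1}}\sum_uW_u .$$
Thus $\sum_uW_u\ge a_{l-1}\theta_{rv}|z_v|^2$. Summing over the children of $v$ yields
$$W_v\ge\big(1+a_{l-1}(1-\delta-\vartheta_v)\big)|z_v|^2=(a_l-a_{l-1}\vartheta_v)|z_v|^2 .$$
Since $a_{l-1}\le a_l$, this proves (12).

At the root we obtain $|z_o|^2\le\|z\|^2/a_j$ for all $z\in\ker B$. So the orthogonal projector onto $\ker B$ has diagonal entry at most $1/a_j$ at $o$. Taking its trace gives $\dim\ker B\le n_j+(\nu-n_j)/a_j$. Now let $\delta\to0$. □

*Remark 4.1.* If the girth exceeds $4j$, then $n_j=0$ and the rank falls short of $\nu(B)$ by a fraction at most $1/(j+1)$. This is optimal within a factor two, since a cycle with $2j+1$ rows and $2j+1$ columns has a singular weighting.

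### 4.2 Signature

From now on $D=3$. Let $S_k$ be a uniformly random set of $k$ voxels. As in [15], the *signature* $\operatorname{sig}_B(k)$ of a weighting $B$ of $A$ is the probability that the columns of $B_{S_k}$ are linearly dependent.

Let $\xi>0$ solve $\xi(1-e^{-\xi})=3(1-e^{-\xi}-\xi e^{-\xi})$, and put
$$c_*=\frac{\xi}{(1-e^{-\xi})^2}\approx2.754 .$$
Let $\mathcal T_c$ be the unimodular two-type Galton–Watson tree in which columns have degree $3$ and rows have Poisson degrees of mean $c$. We use two known results.

**Theorem 4.3.** *[5, Thm. 3, Cor. 4] If finite bipartite graphs converge locally to $\mathcal T_c$, then the fraction of columns covered by a maximum matching converges. The limit is $1$ for $c\le c_*$ and is less than $1$ for $c>c_*$.*

A *core* is a nonempty family of triangles in which every edge that occurs lies in at least two triangles.

**Theorem 4.4.** *[2, Thm. 4.1] For every $C>0$ there is $\delta>0$ with the following property. Select each triangle on $n$ vertices independently with probability $C/n$. With probability tending to one, every minimal core of at most $\delta n^2$ selected triangles is the boundary of a tetrahedron.*

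**Lemma 4.5.** *If $k/d^2\to c\in(0,\infty)$, then the graph of $A_{S_k}$ converges locally in probability to $\mathcal T_c$.*

*Proof.* Explore the graph from a random column or row, one ray at a time. A bounded number of steps inspects $O(d)$ of the $d^3$ voxels. Coupling sampling with and without replacement shows that their occupation indicators differ from independent Bernoulli variables of mean $k/d^3$ by $O(1/d)$ in total variation.

Each new ray contains $d-O(1)$ uninspected voxels. The number of new occupied voxels on it is therefore asymptotically Poisson with mean $c$. With probability tending to one, their coordinates along the ray differ from all coordinate values of the occupied voxels and rays found earlier. In that event, each new occupied voxel lies on no other ray found earlier, and its two new rays contain no earlier occupied voxel. So the explored graph is a tree with the required limiting law.

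The same argument shows that explorations from two independent roots are asymptotically independent. Chebyshev's inequality gives convergence in probability of the frequency of each neighborhood. □

**Theorem 4.6.** *Let $D=3$, $d\to\infty$ and $k/d^2\to c\in(0,\infty)$.*

*(a) The ratio between the largest and the smallest rank of the weightings of $A_{S_k}$ tends to $1$ in probability. Here the weights may depend on $S_k$.*

*(b) For every deterministic sequence of weightings $B=B(d)$ of $A$, including $B=A$,*
$$\operatorname{sig}_B(k)\longrightarrow\begin{cases}0,&c<c_*,\\1,&c>c_*.\end{cases}$$

*Proof.* Write $\nu_k=\nu(A_{S_k})$. Apply Theorem 4.3 along subsequences on which the convergence in Lemma 4.5 is almost sure. This shows that $\nu_k/k$ converges in probability to the limit in that theorem. The limit is positive, because $\nu_k$ is monotone under adding columns.

(a) For each fixed $j$, Lemma 4.5 gives $n_j/k\to0$ in probability. By Theorem 4.2, all weightings have rank between $\frac j{j+1}(\nu_k-n_j)$ and $\nu_k$. Since $j$ is arbitrary, (a) follows.

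(b) For $c>c_*$ we have $\nu_k<k$ with probability tending to one, so the columns are dependent.

For $c<c_*$, we pass from small nullity to zero nullity by the method of [14]. Fix $c<c'<c_*$ and put $k'=\lfloor c'd^2\rfloor$. Draw the columns of $B$ in random order, and let $\pi(t)$ be the probability that the $t$-th column lies in the span of its predecessors. By exchangeability, $\pi$ is nondecreasing. Part (a) and $\nu_{k'}/k'\to1$ give
$$(k'-k)\,\pi(k)\le\sum_{t\le k'}\pi(t)=\mathbb E\big[\dim\ker B_{S_{k'}}\big]=o(d^2).$$
Hence $\pi(k)\to0$. Let $L$ be the number of columns of $B_{S_k}$ that lie in the span of the others. Then $\mathbb E[L]=k\pi(k)=o(d^2)$.

Identify voxels with triangles on three disjoint copies of $[d]$, so that rays correspond to edges. A minimal dependent set of columns is a core, because no ray can meet it exactly once. It therefore contains a minimal core. This core is tripartite, so it is not the boundary of a tetrahedron.

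Select every triangle on the $3d$ vertices independently with probability $2c/d$. The set $S_k$ can be coupled to lie in this family with probability tending to one. By Theorem 4.4 there is $\delta>0$ such that, with probability tending to one, every minimal dependent subset of $S_k$ has more than $\delta d^2$ elements. All its elements are counted by $L$. Markov's inequality now gives
$$\operatorname{sig}_B(k)\le o(1)+\frac{\mathbb E[L]}{\delta d^2}\longrightarrow0 .\qquad\square$$

## 5 Conclusion and Further Work

For three orthogonal cameras and $d\ge3$, the largest factor by which perturbation can raise the rank of a submatrix is exactly $27/19$. Arbitrarily small perturbations reach it, and arbitrary complex weights do not exceed it. For $k\sim cd^2$ random columns the factor tends to one. The value $2.7d^2$ observed in [15] for perturbed matrices is close to the true threshold $c_*d^2$, but the unperturbed matrix has the same threshold.

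Two questions remain. The first is the best constant for camera systems whose directions are linearly dependent, where the product structure used in Lemma 2.3 is missing. The second is whether Theorem 3.5 holds over fields of positive characteristic, where neither scaling nor our entropy argument is available.

## References

[1] O. Alrabiah and V. Guruswami. Visible rank and codes with locality. In *Proc. APPROX/RANDOM*, LIPIcs 207, article 57, 2021.

[2] L. Aronshtam, N. Linial, T. Łuczak, and R. Meshulam. Collapsibility and vanishing of top homology in random simplicial complexes. *Discrete Comput. Geom.*, 49:317–334, 2013.

[3] B. Barak, Z. Dvir, A. Wigderson, and A. Yehudayoff. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. In *Proc. 43rd ACM STOC*, pages 519–528, 2011.

[4] M. Berta, D. Sutter, and M. Walter. Quantum Brascamp–Lieb dualities. *Comm. Math. Phys.*, 401:1807–1830, 2023.

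[5] C. Bordenave, M. Lelarge, and J. Salez. Matchings on infinite graphs. *Probab. Theory Related Fields*, 157:183–208, 2013. Numbering as in arXiv:1102.0712.

[6] A. Coja-Oghlan, A. A. Ergür, P. Gao, S. Hetterich, and M. Rolvien. The rank of sparse random matrices. *Random Structures Algorithms*, 62:68–130, 2023.

[7] D. Dong and V. Jain. Optimal girth-dependent bounds for the Bethe approximation of the permanent. Preprint arXiv:2609.02017, 2026.

[8] Z. Dvir, A. Garg, R. Oliveira, and J. Solymosi. Rank bounds for design matrices with block entries and geometric applications. *Discrete Analysis*, 2018. arXiv:1610.08923.

[9] Z. Dvir, S. Saraf, and A. Wigderson. Improved rank bounds for design matrices and a new proof of Kelly's theorem. *Forum Math. Sigma*, 2:e4, 2014.

[10] T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 36:133–156, 1978.

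[11] P. Hayden, R. Jozsa, D. Petz, and A. Winter. Structure of states which satisfy strong subadditivity of quantum entropy with equality. *Comm. Math. Phys.*, 246:359–374, 2004.

[12] M. A. Khajehnejad, A. G. Dimakis, W. Xu, and B. Hassibi. Sparse recovery of nonnegative signals with minimal expansion. *IEEE Trans. Signal Process.*, 59:196–208, 2011.

[13] E. H. Lieb and M. B. Ruskai. Proof of the strong subadditivity of quantum-mechanical entropy. *J. Math. Phys.*, 14:1938–1941, 1973.

[14] N. Linial and Y. Peled. On the phase transition in random simplicial complexes. *Ann. of Math.*, 184:745–773, 2016.

[15] S. Petra and C. Schnörr. TomoPIV meets compressed sensing. *Pure Math. Appl.*, 20:49–76, 2009.

[16] S. Petra and C. Schnörr. Average case recovery analysis of tomographic compressive sensing. *Linear Algebra Appl.*, 441:168–198, 2014.

[17] P. Pudlák. Cycles of nonzero elements in low rank matrices. *Combinatorica*, 22:321–334, 2002.

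[18] R. Sinkhorn and P. Knopp. Concerning nonnegative matrices and doubly stochastic matrices. *Pacific J. Math.*, 21:343–348, 1967.

[19] P. O. Vontobel. The Bethe permanent of a nonnegative matrix. *IEEE Trans. Inform. Theory*, 59:1866–1901, 2013.
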